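\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\parhead}[1]{\medskip\noindent{\footnotesize$\blacksquare$}~\textbf{#1}}

\title{Curvature Thresholds for the Dyadic Construction\\ of Rough Processes on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

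\begin{document}
\maketitle

\begin{abstract}
Cheng, Zhang and Sra obtain Brownian motion on a manifold as a limit of geodesic polygons, each of which borrows its frames from the previous, coarser one. We ask how rough the driving path may be, and find that the sign of the curvature decides. For $1/3<\alpha<1/2$, the polygons converge for every $\alpha$-H\"older driver if and only if the sectional curvature is nonnegative. For $\alpha<1/3$ they do so only on flat manifolds. For fractional Brownian motion with Hurst index $H<1/2$, the Ricci curvature decides instead. One negative Ricci direction at the starting point makes the polygons diverge instantly. Nonnegative Ricci curvature makes them converge for a positive time, under a nondegeneracy condition when $H\le1/3$. In particular there is no obstruction at $H=1/4$.
\end{abstract}

\section{Introduction}
A path $w$ in $\RR^d$ can be transferred to a Riemannian manifold $M$ by following geodesics whose velocities are its increments:
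\begin{equation}
x_{k+1}=\Exp_{x_k}\bigl(E_k\,(w(t_{k+1})-w(t_k))\bigr).\label{e:intro}
\end{equation}
Here $E_k$ is an orthonormal frame at $x_k$. For Brownian $w$ this is the geometric Euler--Maruyama scheme, and every adapted choice of frames gives the same law. For other drivers the choice matters.

The classical choice transports the frame along the polygon, and leads to Cartan's development. Below H\"older exponent $1/2$ it requires a rough path lift of $w$ \citep{lyons,cdl}. For fractional Brownian motion (fBm), the dyadic interpolations supply a lift when $H>1/4$, and their L\'evy areas diverge when $H\le1/4$ \citep{cq}. In the latter range one can choose a non-canonical lift \citep{lv,nt,xu}, although not a local one \citep{han}; see also \citet{cf}. Alternatively, one can damp the noise and obtain a limit driven by new Brownian motions \citep{hairer}. None of these thresholds involves the sign of the curvature.

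\citet{czs} introduced a different choice, in which the polygon of mesh $2^{-i-1}$ takes every second frame from the polygon of mesh $2^{-i}$. They proved convergence for Brownian drivers, and used it to bound the error of \eqref{e:intro}. Later work on that error also concerns Brownian drivers \citep{czs2,zs}. Their construction, however, is defined for every continuous path. \emph{For which paths does it converge?}

\subsection*{Goals and Contributions}
\parhead{Goal I.} The first goal is to find the H\"older exponents for which \emph{every} driver gives convergence.

\parhead{Contributions toward Goal I.}
\begin{itemize}
\item[--] Theorem~\ref{t:holder} shows that the critical exponent of a non-flat manifold is $1/3$ if its sectional curvature is nonnegative, and $1/2$ otherwise.
\end{itemize}

\parhead{Goal II.} The second goal is to decide what happens for a \emph{typical} rough driver, namely fBm with $H<1/2$.

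\parhead{Contributions toward Goal II.}
\begin{itemize}
\item[--] Theorem~\ref{t:fbm}, the main result, proves almost sure divergence whenever $\Ric$ has a negative eigenvalue at the starting point. Under $\Ric\ge0$ it proves almost sure convergence for a positive time, with a nondegeneracy condition if $H\le 1/3$. The condition holds whenever $\Ric>0$, and also on some Ricci-flat manifolds.
\item[--] Under $\Ric>0$, the vertices of consecutive polygons differ by $2^{-2Hi}$, up to powers of $i$ in both directions.
\item[--] Theorem~\ref{t:limit} shows that the limit then reproduces the small increments of the driver isometrically. On spheres and other symmetric spaces of compact type, it gives convergence on the whole time interval for every $H<1/2$.
\end{itemize}

The table lists the resulting necessary and sufficient conditions for convergence, for a positive time, from every starting point.
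\begin{center}
\begin{tabular}{lll}
\toprule
$\alpha$ or $H$ & every $\alpha$-H\"older path & almost every fBm path\\
\midrule
in $(1/3,1/2)$ & $\sec\ge0$ & $\Ric\ge0$\\
in $(0,1/3)$ & $M$ is flat & $\Ric\ge0$ (given Assumption~\ref{a:type} at every point)\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries: notation and assumptions}
Throughout, $M$ is a smooth closed connected manifold of dimension $d\ge2$, with distance $\dist$. Results whose hypotheses concern only a neighborhood of the starting point $x_0$ are local, so compactness is just a convenience for them. A frame at $x$ is a linear isometry $E:\RR^d\to T_xM$. We write $\Gamma_x^y$ for parallel transport along a minimizing geodesic, with ties broken by a fixed measurable rule. The Jacobi operator is $R_v=R(\cdot,v)v$. Thus $\tr R_v=\Ric(v,v)$, and $\sec\ge0$ means that all $R_v$ are positive semidefinite.

We denote by $B$ a $d$-dimensional fBm. Its coordinates are independent centered Gaussian processes that start at $0$ and whose increments over $[s,t]$ have variance $|t-s|^{2H}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

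Two assumptions appear in the convergence results.
\begin{assumption}\label{a:ric}
$\Ric\ge0$ in a neighborhood of $x_0$.
\end{assumption}
\begin{assumption}[Finite type]\label{a:type}
There is an integer $\ell\ge0$ such that for every unit $v\in T_{x_0}M$, at least one of the operators $(\nabla^n_{v,\dots,v}R)(\cdot,v)v$, $0\le n\le\ell$, is nonzero.
\end{assumption}
For $\ell=0$, Assumption~\ref{a:type} says that $R_v\ne0$ for all unit $v$. For an analytic metric, it says that the Jacobi operator does not vanish identically along any geodesic through $x_0$. This is a Riemannian form of the generic condition of \citet{hp}.

\section{The Dyadic Construction and H\"older Drivers}
\subsection{Polygons on Dyadic Points}
We recall the construction of \citet[Section~3.1]{czs}, with zero drift and time horizon $1$. Fix a frame $E_0$ at $x_0$ and a continuous $w:[0,1]\to\RR^d$. Let $D_i=2^{-i}\mathbb Z\cap[0,1]$. The polygon of \emph{level} $i$ starts at $x^i(0)=x_0$ with frame $E^i(0)=E_0$, and
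\[
x^i(t+2^{-i})=\Exp_{x^i(t)}\bigl(E^i(t)(w(t+2^{-i})-w(t))\bigr),\qquad t\in D_i,\ t<1.
\]
Between these times it follows the same geodesics. Its frames at times $t<1$ are defined by induction on the level.
\begin{itemize}
\item[--] If $t\in D_i$, then $E^{i+1}(t)=\Gamma_{x^i(t)}^{x^{i+1}(t)}E^i(t)$.
\item[--] If $t\in D_{i+1}\setminus D_i$, then $E^{i+1}(t)$ is the parallel transport of $E^{i+1}(t-2^{-i-1})$ along the step just taken.
\end{itemize}

\begin{definition}
The polygons \emph{converge locally} if they converge uniformly on $[0,\tau]$ for some $\tau>0$. They \emph{escape} if $\inf_n\dist(x^{i_n}(t_n),x_0)>0$ for some $i_n\to\infty$ and $t_n\to0$.
\end{definition}
Escape rules out local convergence. For dyadic $\tau$, put
\[
\Delta_i(\tau)=\max\{\dist(x^i(t),x^{i+1}(t)):t\in D_i\cap[0,\tau]\}.
\]
If $w$ is H\"older continuous and $\sum_i\Delta_i(\tau)<\infty$, the polygons converge uniformly on $[0,\tau]$.

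\subsection{Sectional Curvature and the Critical Exponent}
\begin{theorem}\label{t:holder}
Let $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] Suppose that $\alpha\ge1/2$, or that $\alpha>1/3$ and $\sec\ge0$ on $M$. Then $\Delta_i(1)=O(2^{-(3\alpha-1)i})$ for every $\alpha$-H\"older $w$.
\item[(b)] Suppose that $\alpha<1/2$ and some sectional curvature at $x_0$ is negative, or that $\alpha<1/3$ and $R\neq0$ at $x_0$. Then the polygons escape for some $\alpha$-H\"older $w$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{s:holder}.

\subsubsection{Discussion and Proof Sketch of Theorem~\ref{t:holder}}
On a flat manifold $\Delta_i(1)=0$, so the theorem gives the middle column of the table. We do not settle $\alpha=1/3$ when $\sec\ge0$. The case $\alpha\ge1/2$ is the argument of \citet{czs}, read path by path. The idea that a change of frame can remove L\'evy areas from a scheme appears in \citet{cmt}.

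Let $z$ be the vector from $x^i$ to $x^{i+1}$. Consider a step on which $w$ has increment $c$ and deviates from its chord by $p$ at the midpoint. To leading order,
\begin{equation}
z\ \longmapsto\ z-\tfrac12R_cz-\tfrac14R_cp-\tfrac16R_pc.\label{e:heur}
\end{equation}
There are $2^i$ steps of size $2^{-\alpha i}$. The cubic terms have a small sum when $\alpha>1/3$. The factors $\Id-\frac12R_c$ have a bounded product when $\alpha\ge1/2$ or $R_c\ge0$. The counterexamples are zigzags that exploit one of these two terms.

\section{Fractional Brownian Drivers}
For fBm the directions $c$ in \eqref{e:heur} are equidistributed, and $R_c$ averages to a multiple of $\Ric$. The next theorem shows that this average governs the construction for every $H<1/2$.

\begin{theorem}\label{t:fbm}
Let $w=B$, with $0<H<1/2$.
\begin{enumerate}
\item[(a)] If $\Ric$ has a negative eigenvalue at $x_0$, the polygons escape almost surely.
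\item[(b)] Under Assumption~\ref{a:ric}, in each of the following cases there is almost surely a $\tau>0$ such that $\Delta_i(\tau)\le i^C2^{-\nu i}$ for all large $i$:
\begin{enumerate}
\item[(i)] $\Ric>0$ at $x_0$, with $\nu=2H$;
\item[(ii)] Assumption~\ref{a:type} holds, with $\nu=H/(2\ell+2)$;
\item[(iii)] $H>1/3$, with $\nu=4H-1$.
\end{enumerate}
\item[(c)] In case (i), almost surely $\Delta_i(\tau)\ge i^{-C}2^{-2Hi}$ for all large $i$.
\end{enumerate}
\end{theorem}
Parts (b) and (c) are proved in Appendix~\ref{s:conv}, and part (a) in Appendix~\ref{s:div}.

\subsection{Discussion of Theorem~\ref{t:fbm}}
\parhead{Negative curvature.} On a hyperbolic manifold, the Brownian case of \citet{czs} is the roughest one that works. Every smaller Hurst index gives escape.

\parhead{Ricci-flat manifolds.} Case (ii) applies, with $\ell=0$, at each non-flat point of a Ricci-flat K\"ahler surface such as a K3 surface. There the curvature is a symmetric operator on $\Lambda^-$, and $u\mapsto(u\wedge v)^-$ maps $v^\perp$ onto $\Lambda^-$, so $R_v\ne0$. The averaged linear term in \eqref{e:heur} vanishes, and the polygons are held together by a restoring force that is cubic in $z$.

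\parhead{What remains open.} We do not know whether Assumption~\ref{a:ric} alone suffices for $H\le1/3$. We prove that $\tau=1$ is possible only in the settings of Theorems~\ref{t:holder}(a) and~\ref{t:limit}. In general, two coarse polygons may reach each other's cut locus, where $\Gamma$ is discontinuous.

\subsection{Proof Sketch and Main Ingredients}
\parhead{I. The frames vary slowly.} The increments of fBm are partly predictable, so rapidly turning frames could align them with planes of negative curvature. The frames of level $i$ depend on all coarser levels. Lemma~\ref{l:frames} controls all these levels at once, and shows that the frames are regular enough for averaging. It uses dyadic summation in the manner of \citet{young}, and needs no lift of $B$.

\parhead{II. A barrier.} After averaging, the squared distance between two levels evolves by the trace of an index form. The same trace governs couplings of Brownian motions and random walks \citep{kendall,rs,ollivier}. Here it is multiplied by the quadratic variation $2^{(1-2H)i}$, which diverges. A negative trace therefore erases old errors, however many steps there are.

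\parhead{III. Moving one midpoint.} Changing $B(2^{-i-1})$ does not affect levels $0,\dots,i$. At level $i+1$ it changes only the initial condition of a recursion. A negative Ricci direction makes this recursion expand a cone. So only an extremely short interval of values of the midpoint can keep the polygon near $x_0$.

\section{Fractional Brownian Motion in Positive Curvature}
Under $\Ric>0$, the error $2^{-2Hi}$ is much smaller than a step. This allows us to describe the limit.

\begin{theorem}\label{t:limit}
Let $w=B$ with $0<H<1/2$, and let $\Ric>0$ at $x_0$. Let $x=\lim x^i$ on $[0,\tau]$. Almost surely there are frames $E(s)$ at $x(s)$ such that, for all large $j$,
\begin{equation}
\bigl|\Exp^{-1}_{x(s)}x(t)-E(s)(B(t)-B(s))\bigr|\le j^C2^{-2Hj}\label{e:limit}
\end{equation}
whenever $s,t$ lie in a common interval $[k2^{-j},(k+1)2^{-j})\subseteq[0,\tau]$. Both $x(s)$ and $E(s)$ are determined by $B|_{[0,s]}$. If $\sec\ge0$ and $\Ric>0$ on $M$, one can take $\tau=1$ here and in Theorem~\ref{t:fbm}(b)(i).
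\end{theorem}
The proof is in Appendix~\ref{s:conv}.

\subsection{Discussion of Theorem~\ref{t:limit}}
The last hypothesis covers all symmetric spaces of compact type, including spheres and $\mathrm{SO}(n)$ for $n\ge3$. For almost every $s$, the distance from $s$ to $D_j$ eventually exceeds $j^{-2}2^{-j}$. At such $s$, the error in \eqref{e:limit} is $|t-s|^{2H-o(1)}$, so $x$ looks infinitesimally like a standard fBm in $T_{x(s)}M$. This distinguishes $x$ from $\Exp_{x_0}B$, whose increments are distorted by the differential of $\Exp_{x_0}$ \citep{cont}. The process $x$ depends on the dyadic grid, and its frames are not parallel along it. We do not claim that it is a Cartan development, or that it has stationary increments.

\appendix

\section{One-Step Estimates}
Fix $\eps_0>0$, small compared with the convexity radius and the curvature scale of $M$. A \emph{chart} is a ball of radius $\eps_0$ with normal coordinates, which we also use on the ball ten times larger. In a chart, frames and $\Gamma_x^y$ are matrices. At $x_0$ we use the coordinates in which $E_0=\Id$.

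Let $E$ be a frame at $x$, let $y\in M$, and let $c,p\in\RR^d$ with $\sigma:=|c|+|p|\le\eps_0$. Put $x^+=\Exp_x(Ec)$. Starting from $y$ with the frame $\Gamma_x^yE$, take the step $c/2+p$, transport the frame along it, and take the step $c/2-p$. Call the endpoint $y^+$. The map $(x,y)\mapsto(x^+,y^+)$ is one step of the pair $(x^i,x^{i+1})$ on $D_i$. Write $\rho=\dist(x,y)$ and $\rho^+=\dist(x^+,y^+)$.

The double exponential expansion \citep{gav} states that, for small $a,b\in T_yM$,
\[
\Exp_y^{-1}\Exp_{\Exp_ya}\bigl(\Gamma_y^{\Exp_ya}b\bigr)=a+b+\tfrac16R(b,a)(a+2b)+O((|a|+|b|)^4).
\]
Hence, with vectors and curvature written in the frame $\Gamma_x^yE$,
\begin{equation}
\Exp_y^{-1}y^+=c+f(c,p)+O(\sigma^4),\qquad f(c,p)=-\tfrac14R_cp-\tfrac16R_pc.\label{e:f}
\end{equation}

\begin{lemma}\label{l:step}
\begin{enumerate}
\item[(a)] $\rho^+\le(1+C\sigma^2)\rho+C\sigma^3$. If $\sec\ge0$, then $\rho^+\le\rho+C\sigma^3$.
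\item[(b)] For $\rho\le2\eps_0$,
\begin{equation}
(\rho^+)^2=\rho^2+Q(c,c)+P(c,p)+O(\rho\sigma^4+\sigma^6).\label{e:rho}
\end{equation}
Here $Q=O(\rho^2)$ is a quadratic form and $P=O(\rho)$ is a cubic form, with coefficients smooth in $(x,E,y)$.
\item[(c)] Let $\gamma:[0,1]\to M$ be the minimizing geodesic from $x$ to $y$, and let $S(t)=R_{\gamma'(t)}$, written in the parallel extension of $E$. For all smooth $V$ with $V(0)=V(1)=c$,
\begin{equation}
Q(c,c)\le\int_0^1\bigl(|V'|^2-\langle SV,V\rangle\bigr)\,dt.\label{e:index}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:f}, $y^+$ is within $C\sigma^3$ of $\Exp_y(\Gamma_x^yEc)$.

(a) Move each point of $\gamma$ along the geodesic whose initial velocity is the transport of $Ec$. In parallel frames, $\gamma'$ is multiplied by $A(1)$, where $A''=-R_cA$, $A(0)=\Id$ and $A'(0)=0$. Thus $\|A(1)\|\le1+C\sigma^2$. If $\sec\ge0$, the symmetric matrix $U=A'A^{-1}$ satisfies $U(0)=0$ and $U'=-U^2-R_c\le0$. So $U\le0$ and $\|A(1)\|\le1$. This is the Rauch--Berger comparison.

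(b), (c) The function $(\rho^+)^2$ is smooth, and we expand it to third order in $(c,p)$. The terms of degree at most two do not involve $p$. The linear term vanishes by the first variation formula. The second variation of energy gives \eqref{e:index}. At $y=x$ we have $(\rho^+)^2=O(\sigma^6)$, so there $Q=P=0$ and the remainder is $O(\sigma^6)$. The $y$-derivative of the remainder is $O(\sigma^4)$, which gives \eqref{e:rho}. Finally, \eqref{e:index} gives $Q\le C\rho^2$, so the $y$-derivative of $Q$ also vanishes at $y=x$.
\end{proof}

\begin{lemma}\label{l:trace}
Under Assumption~\ref{a:ric}, $\tr Q\le0$ for $x,y$ near $x_0$. For such $x,y$, moreover, $\tr Q\le-\kappa\rho^2$ if $\Ric>0$ at $x_0$, and $\tr Q\le-\kappa\rho^{2\ell+4}$ under Assumption~\ref{a:type}.
\end{lemma}
\begin{proof}
Constant $V$ in \eqref{e:index} gives $\tr Q\le-\int_0^1\Ric(\gamma',\gamma')\,dt$. This proves the first two claims.

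For the third, write $\gamma'(0)=\rho v$. Then $S=S_0+O(\rho^{\ell+3})$, where
\[
S_0(t)=\sum_{n\le\ell}\frac{\rho^{n+2}t^n}{n!}(\nabla^n_{v,\dots,v}R)(\cdot,v)v.
\]
By compactness of the unit sphere, Assumption~\ref{a:type} holds uniformly near $x_0$. All norms on polynomials of degree at most $\ell$ are equivalent, so $N:=\max_t|S_0(t)|\ge\kappa\rho^{\ell+2}$. Take $V=c+\lambda t(1-t)S_0(t)c$ and sum \eqref{e:index} over an orthonormal basis of vectors $c$. Since $\tr S\ge0$,
\[
\tr Q\le-2\lambda\int_0^1t(1-t)\tr(SS_0)\,dt+C\lambda^2N^2\le-\lambda N^2(\kappa-C\rho-C\lambda).
\]
Fix a small $\lambda>0$ and shrink the neighborhood.
\end{proof}

Both divergence proofs use a standard cone estimate. Let $S$ be a symmetric matrix with a positive eigenvalue, and let $\lambda_S$ be the least such eigenvalue. Let $\Pi$ be the projection onto the positive eigenspaces. For $K\ge1$, put $\mathcal K_K=\{z:|z-\Pi z|\le K|\Pi z|\}$.

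\begin{lemma}\label{l:cone}
Let $z\in\mathcal K_K$, $t>0$ and $\Id+tS\ge0$. If $|z'-z-tSz|\le\lambda_St|z|/(2K+2)$, then $z'\in\mathcal K_K$ and $|\Pi z'|\ge(1+\lambda_St/2)|\Pi z|$.
\end{lemma}
\begin{proof}
The error is at most $\lambda_St|\Pi z|/2$. This gives the lower bound on $|\Pi z'|$. It also gives $|z'-\Pi z'|\le(K+\lambda_St/2)|\Pi z|\le K|\Pi z'|$.
\end{proof}

\section{Proof of Theorem~\ref{t:holder}}\label{s:holder}
For (a), iterate Lemma~\ref{l:step}(a) over $2^i$ steps with $\sigma=O(2^{-\alpha i})$. We turn to (b).

\medskip\noindent\textbf{Step 1: Excursions.} Let $h=2^{-\alpha i}$. An \emph{excursion} starts at a time in $D_{i-1}$ and consists of two steps of level $i$, with data $(c,p)$ and $(-c,p')$. We take $|c|=h$ and $|p|,|p'|\le h$. Suppose that $w|_{D_{i+1}}$ consists of excursions and periods of rest. Then the levels below $i$ stay at $(x_0,E_0)$, and level $i$ returns there after each excursion.

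In the chart at $x_0$, an excursion moves the point $y$ of level $i+1$ to
\begin{equation}
\Psi(y,c)+f(c,p)+f(-c,p')+O\bigl(h^3(|y|+h)\bigr).\label{e:exc}
\end{equation}
Here $\Psi$ is the map for $p=p'=0$, and $f$ uses the curvature at $x_0$. This follows from \eqref{e:f}, because the $y$-derivative of a step is $\Id+O(h)$.

The terms of $\Psi$ that are linear in $c$ cancel, so $\Psi(y,c)-y$ and its $y$-derivatives are $O(h^2)$. If $y\in\RR c$, both polygons move along one geodesic and $\Psi(y,c)=y$. At $y=0$, the Jacobi equation shows that each of the two steps has derivative $\Id-\frac12R_c+O(h^3)$ in the parallel frame. Hence
\begin{equation}
\Psi(y,c)=y-R_cy+O\bigl(h^2|y|(|y|+h)\bigr).\label{e:psi}
\end{equation}
We show that, for a fixed small $\eps$, a sequence of $o(2^i)$ excursions takes $y$ from $0$ to $\{|y|\ge\eps\}$.

\medskip\noindent\textbf{Step 2: A negative sectional curvature.} Choose unit vectors with $R_ve=-\lambda e$ and $\lambda>0$, and put $S=-R_v$. Begin with $(c,p,p')=(hv,he,0)$. This gives $y=h^3(\frac\lambda4e-\frac16R_ev+O(h))$. Since $R_ev\perp e$, we have $|\Pi y|\ge\kappa h^3$ and $y\in\mathcal K_K$ for some $K$ independent of $h$. Now repeat $(hv,0,0)$. By \eqref{e:psi}, Lemma~\ref{l:cone} applies with $t=h^2$ as long as $|y|\le\eps$. So $O(h^{-2}\log(1/h))$ excursions suffice. This is $o(2^i)$ for $\alpha<1/2$.

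\medskip\noindent\textbf{Step 3: Nonzero curvature.} Let $\alpha<1/3$. By Step 2 we may assume that $\sec\ge0$ at $x_0$. Choose a unit $e$ with $S=\frac13R_e\neq0$. Use the pair of excursions $(hu,0,he)$ and $(hu,0,-he)$, with $u=y/|y|$. When $y=0$, let $u$ be a unit eigenvector of $S$ with positive eigenvalue.

In the first excursion $\Psi$ fixes $y$. The second starts within $O(h^3)$ of $y$, so $\Psi$ contributes $O(h^5)$. The terms linear in $p'$ cancel, and \eqref{e:exc} gives
\[
y\ \longmapsto\ y+h^3Su+O\bigl(h^3(|y|+h)\bigr).
\]
The first pair ends in $\mathcal K_1\setminus\{0\}$. After that, Lemma~\ref{l:cone} applies with $t=h^3/|y|$ while $|y|\le\eps$. Each pair increases $|\Pi y|$ by at least $\lambda_Sh^3/4$. So $O(h^{-3})=o(2^i)$ excursions suffice.

\medskip\noindent\textbf{Step 4: Assembling the path.} Choose $i_n$ with $i_{n+1}\ge i_n+2$, so large that the sequence for level $i_n$ fits in $[2^{-n},2^{-n+1}]$. Place it there, interpolate linearly on $D_{i_n+1}$, and set $w=0$ elsewhere. Each piece has amplitude $O(h)$ and slope $O(2^{i_n}h)$, and vanishes at its endpoints. Hence $w$ is $\alpha$-H\"older. The pieces in $[0,2^{-n}]$ vanish on $D_{i_n+1}$, so they do not affect level $i_n+1$. That level therefore reaches distance $\eps$ by time $2^{-n+1}$. \qed

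\section{Averaging Along the Polygons}
From now on $w=B$, $H<1/2$ and $h_n=2^{-Hn}$. A dyadic interval $J=[s_J,t_J]$ of length $2^{-n}$ has \emph{level} $n$. Its left and right halves are $J^-$ and $J^+$. We write $X_J=X(t_J)-X(s_J)$.

\subsection{Two Gaussian Estimates}
Call level $n$ \emph{regular} if the following holds. For every monomial $\pi$ of degree at most $3$ on $\RR^{2d}$, and every dyadic $I$ made of $m\ge1$ intervals $J$ of level $n$,
\begin{equation}
\Bigl|\sum_{J\subseteq I}(\pi_J-\EE\pi_J)\Bigr|\le n^2\sqrt m,\qquad\pi_J=\pi(B_{J^-}/h_n,B_{J^+}/h_n).\label{e:reg}
\end{equation}
This depends only on $B|_{D_{n+1}}$. The steps of a regular level have $\sigma\le Cn^2h_n$. We consider only levels $n\ge2$ so large that this bound is below $\eps_0$.

\begin{lemma}\label{l:reg}
Almost surely, all sufficiently large levels are regular.
\end{lemma}
\begin{proof}
For $H<1/2$ the correlations of the normalized increments are summable. So their covariance matrix has bounded operator norm. By the Gaussian Poincar\'e inequality, the sum $F$ in \eqref{e:reg} has variance at most $Cm$. Hypercontractivity gives $\|F\|_p\le p^{3/2}\|F\|_2$ for $p\ge2$. Hence \eqref{e:reg} fails with probability at most $C\exp(-\kappa n^{4/3})$. There are $O(2^n)$ pairs $(\pi,I)$, and the Borel--Cantelli lemma applies.
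\end{proof}

The next lemma is a discrete form of local nondeterminism \citep{pitt}.
\begin{lemma}\label{l:lnd}
The conditional covariance of any subfamily of $(B(t))_{t\in D_{i+1}\setminus\{0\}}$, given any disjoint subfamily, is at least $\kappa h_i^2\Id$.
\end{lemma}
\begin{proof}
For one coordinate $B^1$, the spectral representation gives
\[
\operatorname{Var}\sum_{k\ge1}\lambda_kB^1(k)=C_H\int_{\RR}\Bigl|\sum_{k\ge1}\lambda_k(e^{\mathrm ik\omega}-1)\Bigr|^2\frac{d\omega}{|\omega|^{2H+1}}\ge\kappa\sum_k\lambda_k^2.
\]
The inequality follows from Parseval's identity on $[-\pi,\pi]$. By scaling, the full covariance matrix is at least $\kappa h_i^2\Id$. This bound passes to principal submatrices and Schur complements.
\end{proof}

\subsection{Slow Sequences}
Fix a regular level $i$ and put $h=h_i$. The notation $\tO(Y)$ means a quantity bounded by $i^CY$. The exponent $C$ does not depend on $i$, the interval, the sample path, or the radius $r$ used below. The intervals of level $i$ are called \emph{steps}. The $k$th step has data $(c_k,p_k)$, and $G_k$ means $G(k2^{-i})$. For $J$ of level $n\le i$, put
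\[
q_J=q_n=2^{i-n}h^2.
\]
Since $H<1/2$, we have $h_n^2\le q_n$. For a sequence $\theta_k$, let $\theta(J)$ be its sum over the steps of $J$. Induction on the length of a dyadic interval $I$ gives
\begin{equation}
\sum_{k\subseteq I}G_k\theta_k=G(s_I)\theta(I)+\sum_{J\subseteq I}G_{J^-}\,\theta(J^+).\label{e:sew}
\end{equation}
The last sum is over dyadic $J$ with at least two steps.

Call $\theta$ a \emph{noise} if $\theta(J)=\tO(\sqrt{q_J})$ for all dyadic $J$ of level at most $i$. By \eqref{e:reg}, the following are noises: $c_k$, $h^{-1}(c_k\otimes c_k-h^2\Id)$, and $h^{-2}$ times any cubic monomial in $(c_k,p_k)$. Call $G$ \emph{slow} on $I$ if $|G|\le C$ and $G_{J^-}=\tO(\sqrt{q_J})$ for all $J$ in \eqref{e:sew}. Bounded Lipschitz functions of slow sequences are slow.

\begin{lemma}\label{l:slow}
Let $\theta$ be a noise and let $G$ be slow on $I$. Let $J\subseteq I$ be dyadic, of level at most $i$.
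\begin{enumerate}
\item[(a)] $G_k=G(s_J)+\tO(\sqrt{q_J})$ for the steps $k$ of $J$, and $\sum_{k\subseteq J}G_k\theta_k=G(s_J)\theta(J)+\tO(q_J)$.
\item[(b)] Suppose that $|X|\le C$ and $X_{k+1}-X_k=F(X_k,G_k)\theta_k+\tO(h^2)$ on $I$, with $F$ bounded and Lipschitz. Then $X$ is slow, and $X_J=F(X(s_J),G(s_J))\theta(J)+\tO(q_J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The interval from $s_J$ to $k2^{-i}$ is a union of at most $i$ left halves. In \eqref{e:sew}, applied to $J$, each level contributes $\tO(q_J)$.

(b) Let $a_n$ be the maximum of $|X_J|/\sqrt{q_n}$ over $J\subseteq I$ of level $n$. By \eqref{e:sew} and boundedness, there is $\Lambda=i^C\ge1$ with
\begin{equation}
a_n\le\Lambda+\Lambda\sqrt{q_n}\Bigl(1+\max_{n<l\le i}a_l\Bigr),\qquad a_n\le\Lambda/\sqrt{q_n}.\label{e:boot}
\end{equation}
An empty maximum is read as $0$. As long as $3\Lambda\sqrt{q_n}\le1$, downward induction gives $a_n\le2\Lambda$. For the remaining $n$, the second bound gives $a_n\le3\Lambda^2$. So $X$ is slow, and (a) gives the expansion.
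\end{proof}

\subsection{Regularity of the Frames}
A dyadic interval $I$ of level $j\le i$ is \emph{admissible} if levels $j,\dots,i$ are regular and the vertices of $x^j,\dots,x^i$ over $I$ lie in one chart.

\begin{lemma}\label{l:frames}
On an admissible interval $I$, both $x^i$ and $E^i$ are slow. For dyadic $J\subseteq I$ of level $n<i$,
\begin{equation}
|E^i_{J^-}|\le C(i-n)|B_{J^-}|+\tO(q_J).\label{e:frames}
\end{equation}
\end{lemma}
\begin{proof}
Express frames in a smooth orthonormal frame field on the chart. Then frames become orthogonal matrices, and $\Gamma_x^y$ becomes a Lipschitz function with values in $O(d)$.

Let $J$ have level $n<l\le i$. At the two ends of $J^-$, the frames $E^{n+1}$ are related by transport along one step. So they differ by at most $C|x^{n+1}_{J^-}|$. At both ends, $E^l$ is obtained from $E^{n+1}$ by transport through the points of $x^{n+1},\dots,x^l$. Differences of products of orthogonal matrices are bounded by the sum of the differences of the factors. Returning to coordinates, we get
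\begin{equation}
|E^l_{J^-}|\le C\sum_{l'=n+1}^{l}|x^{l'}_{J^-}|.\label{e:chain}
\end{equation}

In coordinates, $\Exp_x(Ec)=x+Ec+O(|c|^2)$. Sum this over the intervals of level $l$ in $J$, where now $n\le l\le i$, and use the identity \eqref{e:sew} at level $l$. Since $2^{l-n}h_l^2\le q_n$,
\begin{equation}
x^l_J=E^l(s_J)B_J+\sum_{J'\subseteq J,\ \mathrm{level}<l}E^l_{J'^-}B_{J'^+}+\tO(q_J).\label{e:xl}
\end{equation}
Let $a_n$ be the maximum of $|x^l_J|/\sqrt{q_n}$ over all $l\in[n,i]$ and all $J\subseteq I$ of level $n$. By regularity, $B_{J'}=\tO(\sqrt{q_{J'}})$. So \eqref{e:chain} and \eqref{e:xl} imply \eqref{e:boot}, and $a_n=\tO(1)$. With \eqref{e:chain}, this proves slowness. Inserting it in \eqref{e:xl} gives $x^l_J=E^l(s_J)B_J+\tO(q_J)$. Then \eqref{e:chain} gives \eqref{e:frames}.
\end{proof}

\section{Convergence}\label{s:conv}
Write $x_k,E_k,y_k$ for the values of $x^i,E^i,x^{i+1}$ at time $k2^{-i}$. Define $\rho_k$ and $Q_k$ accordingly.

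\subsection{The Barrier}
\begin{lemma}\label{l:block}
Let $I$ be admissible with $q_I\le1$, and let $h^2\le r\le\eps_0$. If $\rho\le r$ on $D_i\cap I$, then
\[
(\rho^2)_I=h^2\sum_{k\subseteq I}\tr Q_k+\tO(r^2h+rh^2).
\]
\end{lemma}
\begin{proof}
Put $Z=(y-x)/r$, which is bounded. Consider a smooth function of $(x,E,y)$ that vanishes to order $a$ at $y=x$. By Taylor's formula, it is $r^a$ times a bounded Lipschitz function of $(x,E,Z)$, uniformly in $r$.

By \eqref{e:f}, with $f$ now evaluated in the frame $E$ at $x$,
\begin{equation}
Z^+-Z=r^{-1}(\Gamma_x^y-\Id)Ec+r^{-1}Ef(c,p)+O\bigl((\rho\sigma^2+\sigma^4)/r\bigr).\label{e:Z}
\end{equation}
Since $r\ge h^2$, the remainder is $\tO(h^2)$, and the first two terms are noises with bounded Lipschitz coefficients. Lemmas~\ref{l:slow}(b) and~\ref{l:frames} show that $Z$ is slow. So the coefficients of $Q/r^2$ and $P/r$ are slow. Lemma~\ref{l:slow}(a) now gives
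\[
\sum_{k\subseteq I}\bigl(Q_k(c_k,c_k)-h^2\tr Q_k\bigr)=\tO(r^2h),\qquad\sum_{k\subseteq I}P_k(c_k,p_k)=\tO(rh^2).
\]
There are at most $h^{-2}$ steps, so the remainders in \eqref{e:rho} sum to $\tO(rh^2)$.
\end{proof}

\begin{lemma}\label{l:barrier}
There is a constant $C_1$ with the following property. Let $h^2\le r\le\eps_0$, $b\ge0$ and $\vartheta=i^{C_1}(h+h^2/r)$. Suppose that every dyadic $I\subseteq[0,\tau]$ with $h^2\le q_I\le1$ is admissible. Suppose also that $\tr Q_k\le-br^2$ at each step of $[0,\tau]$ with $r/2\le\rho_k\le r$. If
\[
\vartheta\le\min(b,1)\qquad\text{or}\qquad\vartheta(1+2^ih^2)\le1,
\]
then $\Delta_i(\tau)\le r$.
\end{lemma}
\begin{proof}
While $\rho\le r$, one step changes $\rho^2$ by $\tO(r^2h^2+rh^3)$. For large $C_1$ this is at most $r^2/8$. Recall that $\rho_0=0$. So if $\rho$ ever exceeds $r$, there is a run of $m$ steps on which $r/2\le\rho\le r$ and $\rho^2$ increases by at least $r^2/2$.

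Put $q=mh^2\le2^ih^2$. The run is a union of at most $2i+2q$ dyadic intervals with $q_I\le1$. For large $C_1$, Lemma~\ref{l:block} gives
\[
\tfrac12\le-bq+\tfrac18\vartheta(1+q).
\]
Each of the two hypotheses on $\vartheta$ makes this impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{t:fbm}(b) and (c)}
\textbf{Upper bound.} Choose $\eps\le\eps_0$ so that Lemma~\ref{l:trace} holds within distance $2\eps$ of $x_0$. Put $r_i=i^{C_1+1}2^{-\nu i}$. For large $i$, the numerical hypotheses of Lemma~\ref{l:barrier} hold with $r=r_i$.
\begin{itemize}
\item[--] In case (i), $b$ is a positive constant and $\vartheta\to0$.
\item[--] In case (ii), $b=\kappa r^{2\ell+2}\ge\kappa i^{2C_1+2}h$, while $\vartheta\le2i^{C_1}h$.
\item[--] In case (iii), $b=0$ and $\vartheta(1+2^ih^2)\le2i^{C_1}2^ih^3+2/i\to0$.
\end{itemize}
By Lemma~\ref{l:reg}, we can choose $j$ so large that these hypotheses hold, and level $i$ is regular, for all $i\ge j$. We also require $\sum_{i\ge j}(r_i+Ci^2h_i)<\eps$. Let $\tau=2^{-j}$.

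Suppose that $\Delta_l(\tau)\le r_l$ for $j\le l<i$. Each vertex of level $l+1$ over $[0,\tau]$ is then within $r_l+Cl^2h_l$ of a vertex of level $l$. So the vertices of $x^j,\dots,x^i$ over $[0,\tau]$ lie within $\eps$ of $x_0$, and the intervals in Lemma~\ref{l:barrier} are admissible. That lemma gives $\Delta_i(\tau)\le r_i$, which completes the induction.

\medskip\noindent\textbf{Lower bound.} Let $I$ be the dyadic interval starting at $0$ with $q=q_I\in(i^{-C_2}/2,i^{-C_2}]$. For large $i$ it is admissible and lies in $[0,\tau]$. We may assume that $\rho\le h^2$ on $I$, since otherwise we are done. Apply Lemma~\ref{l:slow}(b) to \eqref{e:Z} with $r=h^2$. As $Z(0)=0$, for any fixed unit vector $e$,
\[
\langle(y-x)(t_I),e\rangle=Y+\tO(h^2q),\qquad Y=\sum_{k\subseteq I}\langle f(c_k,p_k),e\rangle.
\]
Here $f$ uses the curvature at $x_0$, and the exponent in $\tO$ does not depend on $C_2$.

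Given $B|_{D_i}$, the variable $Y$ is a quadratic polynomial in $(p_k)$. The symmetric matrix $A$ of its quadratic part is block diagonal, and the $k$th block has trace $-\frac16\Ric(c_k,e)$. By Lemma~\ref{l:lnd}, the conditional covariance $\Sigma$ of $(p_k)$ is at least $\kappa h^2\Id$. Hence
\[
\EE Y^2\ge2\,\EE\tr(\Sigma A\Sigma A)\ge\kappa h^4\sum_{k\subseteq I}\EE\Ric(c_k,e)^2\ge\kappa h^4q.
\]
A nonzero polynomial of degree at most $3$ in Gaussian variables satisfies $\PP(|Y|\le u\|Y\|_2)\le Cu^{1/3}$ \citep{cw}. So almost surely $|Y|\ge i^{-4}h^2\sqrt q$ for large $i$. If $C_2$ is large, this dominates the error $\tO(h^2q)$. \qed

\subsection{Proof of Theorem~\ref{t:limit}}
\textbf{Step 1: The whole time interval.} Assume $\sec\ge0$ and $\Ric>0$ on $M$. Let $u_k$ be the unit direction from $x_k$ to $y_k$, or the first vector of $E_k$ if the points coincide. Put $W_k=h^{-2}\langle R_{u_k}E_kc_k,E_kc_k\rangle\ge0$.

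The variables $x_k,y_k,E_k$ are measurable for the $\sigma$-field $\mathcal F_k$ generated by $B$ on $D_{i+1}\cap[0,k2^{-i}]$. The largest eigenvalue of $R_{u_k}$ is bounded below. By Lemma~\ref{l:lnd}, $c_k$ is conditionally Gaussian with covariance at least $\kappa h^2\Id$. So $\EE[e^{-W_k}\mid\mathcal F_k]\le e^{-\kappa_1}$ for some $\kappa_1>0$. On a given run of $m$ steps,
\begin{equation}
\sum W_k\ge\kappa_1m-2i\label{e:W}
\end{equation}
therefore fails with probability at most $e^{-2i}$. There are at most $4^i$ runs. So almost surely \eqref{e:W} holds for all runs once $i$ is large.

Let $r=h^{1/2}$. If $\rho$ exceeds $r$, take a run as in the proof of Lemma~\ref{l:barrier}. By \eqref{e:index}, $Q_k(c_k,c_k)\le-\rho_k^2h^2W_k+C\rho_k^3|c_k|^2$. Summing \eqref{e:rho} and dividing by $r^2$ gives
\[
\tfrac12\le\tfrac12ih^2-mh^2\bigl(\kappa_1/4-\tO(h^{1/2})\bigr),
\]
which is false for large $i$. So $\Delta_i(1)\le h_i^{1/2}$ eventually, and the polygons converge uniformly on $[0,1]$.

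Intervals with $q_I\le1$ have level at least $(1-2H)i$. By uniform convergence, they are all admissible for large $i$. Also $\tr Q\le-\kappa\rho^2$ holds on all of $M$. Lemma~\ref{l:barrier} now gives $\Delta_i(1)\le i^Ch_i^2$.

\medskip\noindent\textbf{Step 2: Increments of the limit.} For $t<\tau$, let $t_l=2^{-l}\lfloor2^lt\rfloor$ and $(X_l,F_l)=(x^l(t_l),E^l(t_l))$. These depend only on $B|_{[0,t]}$. One passes from $l$ to $l+1$ by a transport over a distance at most $\Delta_l(\tau)$, followed by at most one step. So in a chart, for large $l$,
\[
X_{l+1}-X_l=F_l(B(t_{l+1})-B(t_l))+O(l^Ch_l^2),\qquad F_{l+1}-F_l=O(l^Ch_l).
\]
Thus $E(t)=\lim F_l$ exists. Summing over $l\ge j$ gives
\[
E(t)=F_j+O(j^Ch_j),\qquad x(t)=X_j+F_j(B(t)-B(t_j))+O(j^Ch_j^2).
\]
If $s_j=t_j$, subtracting the formulas for $s$ and $t$ gives \eqref{e:limit}. \qed

\section{Divergence}\label{s:div}
We work in the chart at $x_0$. Let $\Ch_x(\cdot,\cdot)$ denote the Christoffel symbols, and $\partial\Ch$ their derivative at $0$. Since $\Ch_0=0$, the Ricci operator at $x_0$ satisfies
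\begin{equation}
\sum_a\bigl[(\partial_{e_a}\Ch)(\eta,e_a)-(\partial_\eta\Ch)(e_a,e_a)\bigr]=\sum_aR(e_a,\eta)e_a=-\Ric\eta.\label{e:ric}
\end{equation}
Let $\eps\le\eps_0$. Let $\mathcal S_{j,i}$ be the event that levels $j,\dots,i$ are regular and the vertices of $x^j,\dots,x^{i+1}$ over $[0,2^{-j}]$ lie within $\eps$ of $x_0$. It depends only on $B|_{D_{i+1}}$.

\subsection{Propagation of a Perturbation}
Take two paths in $\mathcal S_{j,i}$ whose values on $D_{i+1}$ differ only at time $2^{-i-1}$. They share all $x_k,E_k,c_k$, and all $p_k$ with $k\ge1$. Let $y_k,y_k'$ be the vertices of their polygons of level $i+1$ on $D_i$, and put $\xi_k=(x_k,y_k,y'_k)$.

With $v=Ec$, one step has the expansion
\[
y^+=y+\Gamma_x^yv-\tfrac12\Ch_y(\Gamma_x^yv,\Gamma_x^yv)+O(\sigma^3),
\]
which may be differentiated in $y$. Let $L_k$ be this derivative, averaged over the segment from $y_k$ to $y'_k$, and computed with the data of the first path. Then
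\[
L_k=\Id+A(\xi_k)[E_kc_k]+A_2(\xi_k)[E_kc_k,E_kc_k]+\tO(h^3).
\]
The coefficients are smooth, and
\begin{equation}
A(x,x,x)[v]\eta=-\Ch_x(\eta,v),\qquad A_2(0)[v,v]\eta=-\tfrac12(\partial_\eta\Ch)(v,v).\label{e:A}
\end{equation}
Put $\eta_k=y'_k-y_k$ for $k\ge1$, and $\eta_0=L_0^{-1}\eta_1$. Then $\eta_{k+1}=L_k\eta_k$ for all steps of $[0,2^{-j}]$.

\begin{lemma}\label{l:lin}
Let $\mu=\frac12-H$, and let $I\subseteq[0,2^{-j}]$ be dyadic with $q=q_I\in(h^\mu/2,h^\mu]$. If $i\ge i_0(\eps)$, then
\[
\bigl|\eta_I+\tfrac q2\Ric\eta(s_I)\bigr|\le C\eps q\,|\eta(s_I)|,
\]
where $C$ does not depend on $\eps$.
\end{lemma}
\begin{proof}
Let $n_0$ be the level of $I$. Then $h\le h_{n_0}=h(q/h^2)^H\le h^{2\mu}\le4q^2$. Since $q$ is exponentially small in $i$, any term $\tO(\sqrt q)$ is eventually below $\eps$. Sums over $J$ below are as in \eqref{e:sew}, and $n$ denotes the level of $J$.

\medskip\noindent\textbf{Step 1: Sums of the noise.} We claim that $B_I=\tO(q^2)$ and
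\begin{gather}
\sum_kc_k\otimes c_k=q\Id+\tO(q^2),\qquad\sum_JB_{J^-}\otimes B_{J^+}=-\tfrac q2\Id+\tO(q^2),\label{e:n1}\\
\sum_J(i-n)|B_{J^-}||B_{J^+}|\le Cq,\qquad\sum_Jq_J|B_{J^+}|=\tO(q^2).\label{e:n2}
\end{gather}
Note that $2^{n-n_0}h_n^2=q\,2^{-(1-2H)(i-n)}$. By \eqref{e:reg}, the sum of a quadratic monomial over level $n$ differs from its mean by $\tO(h_n^22^{(n-n_0)/2})=\tO(h_{n_0}\sqrt q)$. The mean of $B_{J^-}\otimes B_{J^+}$ is $\frac12(h_n^2-2h_{n+1}^2)\Id$, and these means telescope to $\frac12(h_{n_0}^2-q)\Id$. This proves \eqref{e:n1}. For the first bound in \eqref{e:n2}, use $2|B_{J^-}||B_{J^+}|\le|B_{J^-}|^2+|B_{J^+}|^2$ and $\sum_ll\,2^{-(1-2H)l}<\infty$. The remaining bounds follow from $B_{J^\pm}=\tO(h_{n_0})$.

\medskip\noindent\textbf{Step 2: Increments of the coefficients.} By linearity we may assume that $\max_I|\eta|=1$. Put $\bar\eta=\eta(s_I)$, $\bar E=E(s_I)$ and $G_kc=A(\xi_k)[E_kc]\eta_k$. The interval $I$ is admissible, so $E$ is slow. Apply Lemma~\ref{l:slow}(b) to $X=(\xi,\eta)$. With coefficients evaluated at $s_J$,
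\[
\xi_J=(\Id,\Gamma_x^y,\Gamma_x^{y'})EB_J+\tO(q_J),\qquad\eta_J=GB_J+\tO(q_J).
\]
In particular $\eta=\bar\eta+\tO(\sqrt q)$ on $I$, so $|\bar\eta|\ge1/2$. Also $E_k=\bar E+\tO(\sqrt q)$ on the steps of $I$.

In the $\eps$-ball we have $\Gamma=\Id+O(\eps)$, $A=O(\eps)$ and $DA=DA(0)+O(\eps)$. So the increments of $E$ and $\eta$ enter $G_{J^-}$ with a factor $O(\eps)$. By \eqref{e:A} and \eqref{e:frames},
\begin{equation}
G_{J^-}c=-(\partial_{\bar EB_{J^-}}\Ch)(\bar\eta,\bar Ec)+O\bigl(\eps(i-n)|B_{J^-}||c|\bigr)+\tO(q_J|c|).\label{e:G}
\end{equation}

\medskip\noindent\textbf{Step 3: Summation.} We have $\bar E\bar E^{\top}=\Id+O(\eps)$. Insert \eqref{e:G} in \eqref{e:sew}, and use Step 1:
\[
\sum_kG_kc_k=\frac q2\sum_a(\partial_{e_a}\Ch)(\bar\eta,e_a)+O(\eps q).
\]
By \eqref{e:A} and \eqref{e:n1},
\[
\sum_kA_2(\xi_k)[E_kc_k,E_kc_k]\eta_k=-\frac q2\sum_a(\partial_{\bar\eta}\Ch)(e_a,e_a)+O(\eps q).
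\]
The cubic remainders sum to $\tO(qh)$. Now apply \eqref{e:ric}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:fbm}(a)}
\textbf{Step 1: Entering the cone.} Put $S=-\frac12\Ric$, and let $e$ be a unit eigenvector of $S$ with positive eigenvalue. Since $\Ric(e,e)<0$, there is a unit $v$ with $\langle R_ve,e\rangle<0$. The vector $\partial_pf(v,0)e=-\frac14R_ve$ then has nonzero projection under $\Pi$. So it lies in the interior of some $\mathcal K_K$. Choose a small open ball $\mathcal O$ around $(v,0)\in\RR^{2d}$ on which $\partial_pf\,e$ stays in a compact ball contained in that interior. Then choose $\eps$ so that the constant of Lemma~\ref{l:lin} satisfies $C\eps\le\lambda_S/(2K+2)$.

Let $\mathcal G_i$ be the event that the first step of level $i$ has $(c_0,p_0)\in h\mathcal O$. Take two paths in $\mathcal G_i\cap\mathcal S_{j,i}$ whose values on $D_{i+1}$ differ only by $\lambda e$ at time $2^{-i-1}$. By \eqref{e:f},
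\[
\eta_1=\lambda h^2(g+O(h)),
\]
where $g$ is an average of $\partial_pf\,e$ over a segment in $\mathcal O$. Also $L_0=\Id+\tO(h)$. So for large $i$, $\eta_0\in\mathcal K_K$ and $|\Pi\eta_0|\ge\kappa|\lambda|h^2$.

\medskip\noindent\textbf{Step 2: Few midpoints survive.} For fixed $j$ and large $i$, divide $[0,2^{-j}]$ into intervals as in Lemma~\ref{l:lin}. Their values of $q$ sum to $2^{(1-2H)i-j}$. Apply Lemma~\ref{l:cone} with $t=q$ on each of them:
\[
2\eps\ge|\eta(2^{-j})|\ge\kappa|\lambda|h^2\exp\bigl(\kappa2^{(1-2H)i-j}\bigr).
\]
Fix all coordinates of $B|_{D_{i+1}}$ other than $\langle B(2^{-i-1}),e\rangle$. The last inequality bounds the diameter of the set of values of this coordinate for which $\mathcal G_i\cap\mathcal S_{j,i}$ occurs. By Lemma~\ref{l:lnd}, its conditional density is at most $C/h$. Hence
\[
\PP(\mathcal G_i\cap\mathcal S_{j,i})\le Ch_i^{-3}\exp\bigl(-\kappa2^{(1-2H)i-j}\bigr).
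\]
This is summable in $i$. So almost surely, for every $j$, only finitely many of these events occur.

\medskip\noindent\textbf{Step 3: Conclusion.} The sequence $U_i=B(2^{-i})/h_i$ is stationary and Gaussian, and its covariances tend to zero. It is therefore ergodic. The event $\mathcal G_i$ says that $(U_i,\,2^{-H}U_{i+1}-U_i/2)\in\mathcal O$, which has positive probability. So almost surely $\mathcal G_i$ occurs for infinitely many $i$.

By Step 2, for every $j$ some $\mathcal S_{j,i}$ fails. For large $j$, all levels from $j$ on are regular. The failure then means that a polygon of level at least $j$ reaches distance $\eps$ from $x_0$ by time $2^{-j}$. Since $j$ is arbitrarily large, the polygons escape. \qed

\end{document}
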